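\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\DL}{\mathit{DL}}
\newcommand{\pl}{\partial_{||}}
\newcommand{\non}{{\sim}}
\newcommand{\mt}[1]{\mathtt{#1}}
\newcommand{\mi}[1]{\mathit{#1}}
\newcommand{\IF}{\ \mbox{:-}\ }
\newcommand{\NOT}{\mathtt{not}\ }
\newcommand{\App}{\mathrm{App}}
\newcommand{\Datalog}{Datalog$^\neg$}
\newcommand{\E}{\mathcal{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\HH}{\mathcal{H}}

\title{Scalable Defeasible Reasoning via Three Strata of Datalog$^\neg$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Maher compiled the defeasible logic $\DL(\pl)$ to logic programs under the well-founded semantics, with stratification guaranteed only for hierarchical theories.
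We show that every theory, with team defeat and arbitrary recursion, compiles to a stratified program of linear size with three strata.
For function-free, range-restricted theories the program is safe \Datalog{}, and there is a linear-size translation in the opposite direction.
These theories therefore express exactly the queries of safe \Datalog{} with three strata.
On unordered databases the bound is optimal: one fixed theory needs three recursive strata, however many non-recursive strata are allowed.
We also show that no stratified \Datalog{} program can interpret $\DL(\pl)$ when the theory itself is supplied as an unordered database.
\end{abstract}

\section{Introduction}

Compiling a defeasible logic to Datalog is useful only to the extent that Datalog engines can run the result.
Stratified negation is widely implemented, whereas the full well-founded semantics is not.
It therefore matters how much negation the compiled program needs.

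The logic $\DL(\pl)$ was introduced by \citet{sdl} for reasoning over large sets of facts.
\citet{Maher21} compiled each theory $D$ to a program $S_D$ and proved that the well-founded model of $S_D$ gives exactly the consequences of $D$.
He showed that $S_D$ is always call-consistent, and that it is stratified when $D$ is hierarchical, that is, free of recursion.
For recursive theories it need not be stratified.
On stratified engines he proposed approximating such theories, using the weaker logic $\DL(\pl^*)$, which gives up team defeat and for which his compilation is stratified.

In this paper we show that neither the well-founded semantics nor approximation is needed, and we determine the fragment of \Datalog{} that corresponds to the logic.
\begin{enumerate}
\item
Every theory $D$ of $\DL(\pl)$ compiles to a stratified program $C_D$ with three strata and size linear in that of $D$.
Further facts over the predicates of $D$ can be supplied as input, without recompilation.
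The same holds for $\DL(\pl^*)$ (Theorems~\ref{thm:correct} and~\ref{thm:props}).
\item
Conversely, every safe \Datalog{} program with three strata translates to a theory of linear size.
Hence function-free, range-restricted theories, in either logic, express exactly the queries of these programs (Theorem~\ref{thm:converse} and Corollary~\ref{cor:exact}).
\item
There is a fixed theory whose consequences, on unordered databases, cannot be computed by a stratified \Datalog{} program with only two recursive strata.
The program may have any size, any arity and any number of non-recursive strata (Theorem~\ref{thm:lower}).
\item
No single stratified \Datalog{} program computes the consequences of all propositional theories from their unordered relational representation (Theorem~\ref{thm:limits}).
\end{enumerate}

The compilation rests on the fact that superiority is a relation on rule labels.
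A literal may be opposed by unboundedly many rule instances, but these carry only finitely many labels, all known at compile time.
The universal quantifier of team defeat can thus be written as a finite conjunction, instead of a double negation inside the recursion.
Such a conjunction was used by \citet{Maher12} to remove team defeat from other, propositional, defeasible logics.
The converse adapts an idea of \citet{Maier13}, and the lower bounds use methods of finite model theory.
We give more precise credit where each is used.

Sections~\ref{sec:LP} and~\ref{sec:DL} review logic programs and the logic $\DL(\pl)$.
Section~\ref{sec:compile} defines the compilation, Section~\ref{sec:correct} proves it correct, and Section~\ref{sec:props} establishes its structure and size.
Section~\ref{sec:converse} gives the converse and Section~\ref{sec:lower} the lower bounds.
Section~\ref{sec:exec} discusses execution.

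\section{Logic Programming}\label{sec:LP}

A \emph{program} is a finite set of clauses
\[
A \IF B_1,\ldots,B_m,\ \NOT C_1,\ldots,\NOT C_n
\]
where $A$, the $B_i$ and the $C_j$ are atoms.
It is \emph{safe} if each variable of each clause occurs in one of its $B_i$.
It is a \emph{\Datalog{} program} if every term is a constant or a variable.
The \emph{size} $|P|$ of a program or theory is the number of symbol occurrences in it.

The head predicate of a clause \emph{depends} on the predicates in its body, and dependence is closed transitively.
A program is \emph{hierarchical} if no predicate depends on itself.
A \emph{stratification} assigns a non-negative integer to each predicate so that, in each clause, the number of $A$ is at least that of each $B_i$ and greater than that of each $C_j$.
\emph{Stratum} $i$ consists of the predicates numbered $i$, with their clauses.
A program \emph{has three strata} if it has a stratification with values in $\{0,1,2\}$.
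Note that stratum $0$ contains no negation.
A stratum is \emph{recursive} if one of its predicates depends on itself.

The \emph{stratified model} is obtained by taking the least model of each stratum in turn, with the lower strata held fixed \citep{ABW}.
It does not depend on the stratification, and it coincides with the well-founded model \citep{WF91}.

Some predicates of a program that occur in no head may be designated as \emph{input predicates}.
A \emph{database} $I$ is a finite set of ground atoms over them, function-free in the case of \Datalog{}.
We write $P(I)$ for the stratified model of $P\cup I$.
When an output predicate is also designated, $P$ defines a \emph{query}, which maps $I$ to the extension of that predicate in $P(I)$.
Databases are \emph{unordered}: there is no built-in order or arithmetic on constants.

\section{The Scalable Defeasible Logic}\label{sec:DL}

A \emph{signed predicate} $q$ is a predicate $p$ or its negation $\neg p$, and $\non q$ is its complement.
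A \emph{literal} has the form $q(\vec a)$ for a tuple $\vec a$ of terms.
A \emph{defeasible theory} $D=(F,R,>)$ has a finite set $F$ of literals, called facts, a finite set $R$ of rules with distinct labels, and an acyclic \emph{superiority relation} $>$ on the labels.
A rule has the form
\[
r:\ q_1(\vec a_1),\ldots,q_n(\vec a_n)\hookrightarrow q(\vec a)
\]
and is \emph{strict}, \emph{defeasible} or a \emph{defeater} according as $\hookrightarrow$ is $\rightarrow$, $\Rightarrow$ or $\leadsto$.
We call it a rule \emph{for} $q$.
The theory $D+I$ is obtained by adding the ground literals in $I$ to $F$.

A theory is \emph{function-free} if its terms are constants or variables.
It is \emph{range-restricted} if its facts are ground and each variable in the head of a rule occurs in the body.
It is \emph{hierarchical} if its predicates can be ranked so that, ignoring signs, the head of each rule ranks above all of its body.

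Facts and rules stand for their ground instances over a fixed Herbrand universe, which may be infinite.
An instance keeps the label of its rule, and instances are compared by their labels.
For a set $Z$ of ground literals and a ground literal $L$, let
\[
\App(Z,L)=\{\,r \mid \mbox{rule $r$ has a ground instance with head $L$ and body contained in $Z$}\,\}.
\]
This is a finite set of labels.
$\App_s(Z,L)$ is its restriction to strict rules, and $\App_{sd}(Z,L)$ its restriction to strict and defeasible rules.

The logic $\DL(\pl)$ of \citet{sdl} is defined by three closures, which we regard as sets of ground literals.
\begin{itemize}
\item
$P_\Delta$ is the least set $Z$ that contains the ground instances of facts and every $L$ with $\App_s(Z,L)\neq\emptyset$.
\item
$P_\lambda$ is the least set $Z\supseteq P_\Delta$ that contains every $L$ with $\non L\notin P_\Delta$ and $\App_{sd}(Z,L)\neq\emptyset$.
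\item
$P_{\pl}$ is the set of literals that occur in proofs.
\end{itemize}
Here a \emph{proof} is a finite sequence of ground literals in which each literal $L$ either belongs to $P_\Delta$ or satisfies all of the following.
\begin{enumerate}
\item[(a)] Some instance $r$ of a strict or defeasible rule has head $L$, and its body occurs earlier in the proof.
\item[(b)] $\non L\notin P_\Delta$.
\item[(c)] For each rule instance $s$ with head $\non L$ and body contained in $P_\lambda$, there is an instance $t$ as in (a) with $t>s$.
\end{enumerate}
Different instances $s$ may be overridden by different instances $t$, which is called \emph{team defeat}.
The logic $\DL(\pl^*)$, with closure $P_{\pl^*}$, uses \emph{individual defeat}: it requires $t=r$ in (c).
For a tag $d\in\{\Delta,\lambda,\pl,\pl^*\}$ we write $D\vdash +d\,L$ when $L\in P_d$.

We will work with the following description in terms of labels.

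\begin{lemma}\label{lem:labels}
$P_{\pl}$ is the least set $Z\supseteq P_\Delta$ that contains every $L$ such that
\begin{equation}\label{eq:team}
\non L\notin P_\Delta,\qquad \App_{sd}(Z,L)\neq\emptyset,\qquad
\forall s\in\App(P_\lambda,\non L)\ \exists t\in\App_{sd}(Z,L)\ \ t>s.
\end{equation}
$P_{\pl^*}$ is the least set $Z\supseteq P_\Delta$ that contains every $L$ such that
\begin{equation}\label{eq:indiv}
\non L\notin P_\Delta,\qquad
\exists t\in\App_{sd}(Z,L)\ \forall s\in\App(P_\lambda,\non L)\ \ t>s.
\end{equation}
Both are subsets of $P_\lambda$.
\end{lemma}
\begin{proof}
The requirement that (c) places on an instance $s$ depends only on its label.
So (a)--(c) are equivalent to \eqref{eq:team}, with $Z$ the set of earlier literals.
Since \eqref{eq:team} is monotonic in $Z$, induction on proofs shows that every $Z\supseteq P_\Delta$ closed under \eqref{eq:team} contains $P_{\pl}$.
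One such set is $P_\lambda$.

Clearly $P_{\pl}\supseteq P_\Delta$.
Suppose that $L$ satisfies \eqref{eq:team} with $Z=P_{\pl}$.
Choose one witnessing instance for each of the finitely many labels in $\App_{sd}(P_{\pl},L)$, and concatenate proofs of all their body literals.
Appending $L$ gives a proof, so $P_{\pl}$ is itself closed.
The argument for $\pl^*$ is the same, with \eqref{eq:indiv} in place of \eqref{eq:team}.
\end{proof}

\begin{example}\label{ex:trust}
The following theory combines recursion with team defeat.
\[
\begin{array}{ll@{\qquad}ll}
r_1: & \mi{vouches}(Y,X),\ \mi{trusted}(Y)\Rightarrow \mi{trusted}(X) &
s_1: & \mi{new}(X)\Rightarrow\neg\mi{trusted}(X)\\
r_2: & \mi{audits}(Y,X),\ \mi{trusted}(Y)\Rightarrow \mi{trusted}(X) &
s_2: & \mi{flagged}(X)\Rightarrow\neg\mi{trusted}(X)
\end{array}
\]
Let $r_1>s_1$ and $r_2>s_2$, and take the facts $\mi{trusted}(a)$, $\mi{vouches}(a,b)$, $\mi{audits}(a,b)$, $\mi{new}(b)$ and $\mi{flagged}(b)$.
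Then $\mi{trusted}(b)$ is in $P_{\pl}$.
It is not in $P_{\pl^*}$, because neither $r_1$ nor $r_2$ overrides both opposing rules.
\end{example}

\section{Compiling a Theory}\label{sec:compile}

We define a program $C_D$ for team defeat and a program $C^*_D$ for individual defeat.
As in \citet{Maher21}, the signed predicates of $D$ become suffixes of predicate names.
The variables $S$ and $T$ range over labels, and all other variables range over the Herbrand universe of the theory.
For range-restricted theories the programs are safe, and this convention has no effect.

Both programs contain the unit clauses
\[
\begin{array}{ll@{\qquad}l}
c1 & \mt{definitely\_q}(\vec a). & \mbox{for each fact $q(\vec a)$}\\
c2 & \mt{sup}(t,s). & \mbox{whenever $t>s$}\\
c3 & \mt{label\_q}(r). & \mbox{for each rule $r$ for $q$}
\end{array}
\]
A rule $r: q_1(\vec a_1),\ldots,q_n(\vec a_n)\hookrightarrow q(\vec a)$ contributes $c4$--$c7$ if it is strict, $c5$--$c7$ if it is defeasible, and only $c6$ if it is a defeater.
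\[
\begin{array}{ll}
c4 & \mt{definitely\_q}(\vec a)\IF \mt{definitely\_q_1}(\vec a_1),\ldots,\mt{definitely\_q_n}(\vec a_n).\\
c5 & \mt{lambda\_q}(\vec a)\IF \mt{lambda\_q_1}(\vec a_1),\ldots,\mt{lambda\_q_n}(\vec a_n),\ \NOT\mt{definitely\_\non q}(\vec a).\\
c6 & \mt{potential\_q}(r,\vec a)\IF \mt{lambda\_q_1}(\vec a_1),\ldots,\mt{lambda\_q_n}(\vec a_n).\\
c7 & \mt{applicable\_q}(r,\vec a)\IF \mt{defeasibly\_q_1}(\vec a_1),\ldots,\mt{defeasibly\_q_n}(\vec a_n).
\end{array}
\]
The remaining clauses are included for $q=p$ and for $q=\neg p$, for every predicate $p$ of $D$.
In them, $\vec X$ is a tuple of distinct variables whose length is the arity of $p$.
Both programs contain
\[
\begin{array}{ll}
c8 & \mt{definitely\_q}(\vec X)\IF \mt{input\_q}(\vec X).\\
c9 & \mt{lambda\_q}(\vec X)\IF \mt{definitely\_q}(\vec X).\\
c10 & \mt{defeasibly\_q}(\vec X)\IF \mt{definitely\_q}(\vec X).
\end{array}
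\]
Let $s_1,\ldots,s_m$, with $m\geq0$, be the labels of all the rules for $\non q$.
The program $C_D$ is completed by
\[
\begin{array}{ll}
c11 & \mt{candidate\_q}(\vec X)\IF \mt{applicable\_q}(T,\vec X).\\
c12 & \mt{answered\_q}(S,\vec X)\IF \mt{candidate\_q}(\vec X),\ \mt{label\_\non q}(S),\ \NOT\mt{potential\_\non q}(S,\vec X).\\
c13 & \mt{answered\_q}(S,\vec X)\IF \mt{applicable\_q}(T,\vec X),\ \mt{sup}(T,S).\\
c14 & \mt{defeasibly\_q}(\vec X)\IF \mt{candidate\_q}(\vec X),\ \NOT\mt{definitely\_\non q}(\vec X),\\
 & \hspace{9em}\mt{answered\_q}(s_1,\vec X),\ldots,\mt{answered\_q}(s_m,\vec X).
\end{array}
\]
The program $C^*_D$ is completed instead by
\[
\begin{array}{ll}
c15 & \mt{overruled\_q}(T,\vec X)\IF \mt{label\_q}(T),\ \mt{potential\_\non q}(S,\vec X),\ \NOT\mt{sup}(T,S).\\
c16 & \mt{defeasibly\_q}(\vec X)\IF \mt{applicable\_q}(T,\vec X),\ \NOT\mt{definitely\_\non q}(\vec X),\\
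 & \hspace{9em}\NOT\mt{overruled\_q}(T,\vec X).
\end{array}
\]
We assign the predicates to strata as follows, for all suffixes.
\begin{equation}\label{eq:strata}
\begin{array}{ll}
\mbox{stratum 2:} & \mt{applicable},\ \mt{candidate},\ \mt{answered},\ \mt{defeasibly}\\
\mbox{stratum 1:} & \mt{lambda},\ \mt{potential},\ \mt{overruled}\\
\mbox{stratum 0:} & \mt{input},\ \mt{sup},\ \mt{label},\ \mt{definitely}
\end{array}
\end{equation}
No body uses a higher stratum than its head.
Negation occurs in $c5$ and $c15$, where it is applied to stratum $0$, and in $c12$, $c14$ and $c16$, where it is applied to strata $0$ and $1$.
Hence \eqref{eq:strata} is a stratification of both programs.

\begin{example}
For the theory of Example~\ref{ex:trust}, clause $c14$ for $\mi{trusted}$ is
\[
\begin{array}{l}
\mt{defeasibly\_trusted}(X)\IF \mt{candidate\_trusted}(X),\ \NOT\mt{definitely\_not\_trusted}(X),\\
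\hspace{8em}\mt{answered\_trusted}(s_1,X),\ \mt{answered\_trusted}(s_2,X).
\end{array}
\]
For $X=b$, clause $c13$ answers $s_1$ by $r_1$ and $s_2$ by $r_2$.
Maher's $S_D$ says instead that $\mi{trusted}(X)$ is not overruled, where being overruled means that some opposing rule is not defeated.
Defeat depends in turn on $\mt{defeasibly\_trusted}$, so $S_D$ is not stratified.
\end{example}

Translations of defeasible logics by way of a metaprogram were developed by \citet{MG99} and \citet{TPLP06}, and $S_D$ was derived by transforming such a metaprogram.
Our treatment of $\Delta$ and $\lambda$, and the shape of $c15$ and $c16$, follow \citet{Maher21}.
The difference lies in $c11$--$c14$, and in keeping superiority as a table that is joined with label arguments.

Clause $c14$ has a precedent in \citet{Maher12}, where a rule $\mi{one}(q),d(r_1),\ldots,d(r_k)\Rightarrow q$ simulates team defeat by individual defeat.
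That simulation concerns the propositional logics $\DL(\partial)$ and $\DL(\delta)$, and introduces rules for pairs of opposing rules.
Here the conjunction ranges over the labels of non-ground rules, so it is independent of the data.
It yields a stratified program because $\DL(\pl)$ tests opposing rules against $P_\lambda$, which is complete before the last stratum begins.

\section{Correctness of the Compilation}\label{sec:correct}

We prove correctness in the presence of additional facts.
Taking $I=\emptyset$ gives the equivalences that \citet{Maher21} established for $S_D$ under the well-founded semantics.

\begin{theorem}\label{thm:correct}
Let $D$ be a defeasible theory and $I$ a finite set of ground literals over the predicates of $D$.
Let $\hat I=\{\mt{input\_q}(\vec a)\mid q(\vec a)\in I\}$.
For every ground literal $q(\vec a)$ over these predicates:
\begin{itemize}
\item $D+I\vdash+\Delta\,q(\vec a)$ iff $\mt{definitely\_q}(\vec a)\in C_D(\hat I)$;
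\item $D+I\vdash+\lambda\,q(\vec a)$ iff $\mt{lambda\_q}(\vec a)\in C_D(\hat I)$;
\item $D+I\vdash+\pl\,q(\vec a)$ iff $\mt{defeasibly\_q}(\vec a)\in C_D(\hat I)$;
\item $D+I\vdash+\pl^*\,q(\vec a)$ iff $\mt{defeasibly\_q}(\vec a)\in C^*_D(\hat I)$.
\end{itemize}
The first two equivalences also hold for $C^*_D$.
\end{theorem}
\begin{proof}
All closures are those of $D+I$.
Let $M$ be the stratified model of the program under consideration.

\emph{Strata 0 and 1.}
The ground instances of $c1$, $c4$ and $c8$ are the closure conditions that define $P_\Delta$, so the $\mt{definitely}$ predicates represent $P_\Delta$.
Given this, the ground instances of $c5$ and $c9$ are the closure conditions that define $P_\lambda$, so the $\mt{lambda}$ predicates represent $P_\lambda$.
By $c6$,
\begin{equation}\label{eq:pot}
\mt{potential\_q}(s,\vec a)\in M\quad\mbox{iff}\quad s\in\App(P_\lambda,q(\vec a)).
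\end{equation}

\emph{Stratum 2 of $C_D$.}
For a set $Z$ of ground literals, define an interpretation $M_Z$ as follows.
It agrees with $M$ on strata $0$ and $1$, and its $\mt{defeasibly}$ predicates represent $Z$.
Its other atoms are exactly those produced by applying $c7$, then $c11$, then $c12$ and $c13$.

Let $L=q(\vec a)$.
Then $\mt{applicable\_q}(t,\vec a)\in M_Z$ iff $t\in\App_{sd}(Z,L)$, and $\mt{candidate\_q}(\vec a)\in M_Z$ iff this set is non-empty.
Suppose that it is non-empty.
By \eqref{eq:pot}, for each of the labels $s_i$ in $c14$,
\[
\mt{answered\_q}(s_i,\vec a)\in M_Z\quad\mbox{iff}\quad
s_i\notin\App(P_\lambda,\non L)\ \mbox{ or }\ \exists t\in\App_{sd}(Z,L)\ \ t>s_i.
\]
Since $\App(P_\lambda,\non L)\subseteq\{s_1,\ldots,s_m\}$, the body of $c14$ at $\vec X=\vec a$ is true in $M_Z$ exactly when \eqref{eq:team} holds.
Taking $c10$ into account, $M_Z$ is a model of stratum $2$ iff $Z$ contains $P_\Delta$ and is closed under \eqref{eq:team}.

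Let $Z_0$ be the set represented by the $\mt{defeasibly}$ predicates of $M$.
An atom of stratum $2$ is in $M$ iff it heads a clause instance whose body is true in $M$.
Hence $M=M_{Z_0}$, and Lemma~\ref{lem:labels} gives $P_{\pl}\subseteq Z_0$.
By the same lemma, $M_Z$ is a model of stratum $2$ for $Z=P_{\pl}$.
As $M$ is the least model, $Z_0\subseteq P_{\pl}$.

\emph{Stratum 2 of $C^*_D$.}
Let $t$ label a rule for $q$.
By $c15$ and \eqref{eq:pot}, $\mt{overruled\_q}(t,\vec a)\notin M$ iff $t>s$ for all $s\in\App(P_\lambda,\non L)$.
Define $M_Z$ as before, using $c7$ alone.
Then $c16$ has an instance with head $\mt{defeasibly\_q}(\vec a)$ and body true in $M_Z$ exactly when \eqref{eq:indiv} holds.
The argument of the previous paragraph now gives $Z_0=P_{\pl^*}$.
\end{proof}

\section{Properties of the Compiled Program}\label{sec:props}

\begin{theorem}\label{thm:props}
For every defeasible theory $D$, each of $C_D$ and $C^*_D$
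\begin{enumerate}
\item has three strata;
\item has size $O(|D|)$, with a constant independent of the arities in $D$;
\item is a \Datalog{} program if $D$ is function-free;
\item is safe if $D$ is range-restricted;
\item is hierarchical if $D$ is hierarchical.
\end{enumerate}
\end{theorem}
\begin{proof}
1. The stratification is \eqref{eq:strata}.

2. Each fact, superiority statement or rule gives at most five of the clauses $c1$--$c7$, each of size linear in its own.
Apart from the $\mt{answered}$ atoms of $c14$, a predicate of arity $n$ contributes $O(n+1)$ symbols to $c8$--$c16$, and an occurrence of that predicate in $D$ has at least $n+1$ symbols.
Finally, the atom $\mt{answered\_q}(s_i,\vec X)$ in $c14$ can be charged to the label and head of rule $s_i$.
Each rule is charged once.

3. The only terms introduced are variables and labels.

4. If $D$ is range-restricted then $c1$--$c3$ are ground, and in $c4$--$c7$ each variable occurs in some $\vec a_i$.
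Clauses $c8$--$c16$ are safe as written.

5. Put $\mt{sup}$ first.
Order the other predicates by the rank in $D$ of their suffix, and within a rank in the order
$\mt{input}$, $\mt{label}$, $\mt{definitely}$, $\mt{lambda}$, $\mt{potential}$, $\mt{overruled}$, $\mt{applicable}$, $\mt{candidate}$, $\mt{answered}$, $\mt{defeasibly}$.
In every clause, each body predicate precedes the head predicate.
\end{proof}

Part 2 also improves on $S_D$.
A linear bound is stated in \citet{Maher21}, but its proof bounds the number of superiority statements by the number of rules involved, and the bound fails when arities are unbounded.
Take rules $t_i: b_i(\vec X)\Rightarrow p(\vec X)$ and $s_i: b'_i(\vec X)\Rightarrow\neg p(\vec X)$ for $1\leq i\leq n$, with $\vec X$ of length $n$ and $t_i>s_j$ for all $i,j$.
This theory has size $\Theta(n^2)$.
The program $S_D$ has one clause containing $\vec X$ for each superiority statement, so its size is $\Omega(n^3)$.
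In $C_D$ those clauses are replaced by $c2$ and $c13$.

\section{From Programs to Theories}\label{sec:converse}

We now show that the logic has the full power of three strata.
Negation-as-failure will be represented by a presumption that can be opposed, as in the translation of logic programs to the logic ADL by \citet{Maier13}.
In $\DL(\pl)$ such a presumption complements $P_\Delta$ when $P_\lambda$ is computed, and complements $P_\lambda$ when $P_{\pl}$ is computed.
This supplies the two levels of negation that we need.

\begin{theorem}\label{thm:converse}
Let $P$ be a safe \Datalog{} program with three strata.
There is a function-free, range-restricted theory $D_P$ of size $O(|P|)$, with no defeaters and an empty superiority relation, such that for every database $I$ and every ground atom $A$ over the predicates of $P$,
\[
A\in P(I)\quad\mbox{iff}\quad D_P+I\vdash+\pl\,A\quad\mbox{iff}\quad D_P+I\vdash+\pl^*\,A.
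\]
If $P$ is hierarchical then so is $D_P$.
\end{theorem}
\begin{proof}
We may place the input predicates in stratum $0$.
The theory has three parts.

The first part collects the constants.
It has a fact $\mi{dom}_1(c)$ for each constant $c$ of $P$, and a rule $p(X_1,\ldots,X_n)\rightarrow\mi{dom}_n(X_1,\ldots,X_n)$ for each input predicate $p$ of arity $n\geq1$.
Whenever $\mi{dom}_n$ has been introduced with $n\geq2$, we put $n'=\lceil n/2\rceil$ and add
\begin{align*}
\mi{dom}_n(X_1,\ldots,X_n)&\rightarrow\mi{dom}_{n'}(X_1,\ldots,X_{n'}),\\
\mi{dom}_n(X_1,\ldots,X_n)&\rightarrow\mi{dom}_{n'}(X_{n-n'+1},\ldots,X_n).
\end{align*}
The repeated halving costs $O(n)$ symbols for an input predicate of arity $n$.

The second part has, for each predicate $p$ that occurs negated in $P$, a new predicate $\bar p$ and the rules
\[
\mi{dom}_1(X_1),\ldots,\mi{dom}_1(X_n)\Rightarrow\bar p(X_1,\ldots,X_n),
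\qquad
p(X_1,\ldots,X_n)\rightarrow\neg\bar p(X_1,\ldots,X_n).
\]

The third part has a rule for each clause of $P$, obtained by replacing each $\NOT p(\vec a)$ by $\bar p(\vec a)$.
The rule is strict if the clause is in stratum $0$, and defeasible otherwise.

This theory has linear size, and it is range-restricted because $P$ is safe.
No $\mi{dom}$ predicate lies on a cycle of dependencies, so any such cycle gives one in $P$ on omitting the predicates $\bar p$.
Since $>$ is empty, \eqref{eq:team} and \eqref{eq:indiv} coincide, and it remains to prove the first equivalence.

Let $K$ be the set of constants of $P$ and $I$.
Only atoms over $K$ can be derived, in the program or in the theory, so we consider only instances over $K$.
The only negative literals in the theory are the heads $\neg\bar p(\vec X)$.
Thus, for an atom $A$ whose predicate is not one of the $\bar p$, both the closure condition for $P_\lambda$ and \eqref{eq:team} reduce to $\App_{sd}(Z,A)\neq\emptyset$.
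That is, the rules for $A$ act as ordinary negation-free clauses.

The $\mi{dom}$ predicates and the predicates of stratum $0$ are defined from one another by facts and strict rules.
All three closures therefore agree on them.
They agree with $P(I)$ on stratum $0$, and give $\mi{dom}_1$ the extension $K$.
No atom $\bar p(\vec a)$ is in $P_\Delta$, and $\neg\bar p(\vec a)\in P_\Delta$ iff $p(\vec a)\in P_\Delta$.
Using $P_\Delta\subseteq P_\lambda$, we obtain for all tuples $\vec a$ over $K$
\begin{equation}\label{eq:bar}
\bar p(\vec a)\in P_\lambda\ \mbox{ iff }\ p(\vec a)\notin P_\Delta,
\qquad\qquad
\bar p(\vec a)\in P_{\pl}\ \mbox{ iff }\ p(\vec a)\notin P_\lambda.
\end{equation}

If $p$ is in stratum $0$, then \eqref{eq:bar} shows that in both $P_\lambda$ and $P_{\pl}$ the extension of $\bar p$ is the complement of that of $p$ in $P(I)$.
Consequently, on stratum $1$, both closures are the least model of that stratum over the correct stratum $0$.
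So both agree with $P(I)$ there.
The second half of \eqref{eq:bar} now shows that $\bar p$ is the correct complement in $P_{\pl}$ also when $p$ is in stratum $1$.
Hence $P_{\pl}$ agrees with $P(I)$ on stratum $2$.
\end{proof}

A theory defines a query once we designate some of its signed predicates as inputs and one as output.
Input tuples are added as facts, and the answer is the extension of the output in $P_{\pl}$ (or $P_{\pl^*}$).
Theorems~\ref{thm:correct}, \ref{thm:props} and~\ref{thm:converse} together give the following.

\begin{corollary}\label{cor:exact}
The following define the same queries, with translations of linear size between any two:
\begin{enumerate}
\item function-free, range-restricted theories in $\DL(\pl)$;
\item such theories in $\DL(\pl^*)$;
\item such theories with no defeaters and an empty superiority relation, in either logic;
\item safe \Datalog{} programs with three strata.
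\end{enumerate}
The same is true when all four classes are restricted to their hierarchical members.
\end{corollary}

\section{Limits of Stratified Compilation}\label{sec:lower}

The definition of $\DL(\pl)$ computes three least fixedpoints in succession.
We show that no stratified program can, in general, manage with two, even if it may do arbitrary first-order computation before, between and after them.

Separations of this kind have a long history.
\citet{Kolaitis91}, building on \citet{Dahlhaus87}, used game trees to separate stratified programs from fixedpoint logic.
\citet{GM96} proved a hierarchy theorem for infinitary logic, which shows that interleaving negation with transitive closure gives a strict hierarchy and which also separates fragments of stratified Datalog.
Our arguments belong to this tradition, and we make no claim that the underlying separations within \Datalog{} are new.
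We prove them directly, in the form needed to show that the compilation is optimal.

\subsection{Transferring Derivations}

In this section a competing \Datalog{} program $Q$ may be unsafe, may use $=$ and $\neq$, and may negate input predicates even in its lowest stratum.
Its variables range over the constants of the program and the database.
We list its strata as $Q_1,\ldots,Q_h$, and fix $k\geq1$ such that no clause has more than $k$ variables.
We regard the input predicates as lying below all strata.
A stratum is \emph{flat} if none of its predicates occurs in the body of one of its clauses.
A non-recursive stratum can always be split into flat ones.

We compare two databases $J^+$ and $J^-$ that contain the same constants.
These constants are called \emph{elements}, and are chosen not to occur in $Q$.
A \emph{map} is an injection from a set of at most $k$ elements into the elements, with one of $J^+,J^-$ specified as its source and the other as its target.
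Maps are understood to fix the constants of $Q$.

A map $f$ \emph{preserves} a predicate $p$ if, whenever $f$ is defined on $\vec a$ and $p(\vec a)$ holds in the stratified model over the source, $p(f\vec a)$ holds in the model over the target.
It \emph{respects} $p$ if both $f$ and $f^{-1}$ preserve $p$.
A \emph{family} is a set of maps closed under restriction.
A family $\HH$ \emph{extends into} $\HH'$ if, for each $f\in\HH$ and each set $W\supseteq\mathrm{dom}(f)$ of at most $k$ elements, $f$ has an extension in $\HH'$ with domain $W$ and the same source.

The next lemma is a form of the existential pebble game argument of \citet{KV95}.

\begin{lemma}\label{lem:transfer}
Suppose that $\HH$ extends into $\HH'$, and that the maps in $\HH'$ respect the input predicates and the predicates of $Q_1,\ldots,Q_{i-1}$.
If $Q_i$ is flat, or if $\HH=\HH'$, then the maps in $\HH$ preserve the predicates of $Q_i$.
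\end{lemma}
\begin{proof}
We use induction on the stage at which an atom $p(\vec a)$ enters the least model of $Q_i$ over the source, for all $f\in\HH$ at once.
Take a clause instance that derives the atom, and let $W$ be the set of elements assigned to its variables.
Restrict $f$ to the elements in $\vec a$, all of which lie in $W$, and extend the result to $f'\in\HH'$ with domain $W$.
Applying $f'$ gives an instance of the same clause with head $p(f\vec a)$.

Its equalities and inequalities hold because $f'$ is injective.
Its literals over lower predicates hold because $f'$ respects those predicates.
If $Q_i$ is flat there are no other literals.
Otherwise $f'\in\HH$, and the remaining literals are the images of atoms derived at earlier stages, so they hold by the induction hypothesis.
\end{proof}

\subsection{Three Recursive Strata Are Necessary}

Let $P^\circ$ be the following safe program, with input predicates $\mt{mark}$, $\mt{arc}_1$, $\mt{arc}_2$ and $\mt{arc}_3$.
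\[
\begin{array}{l@{\qquad}l}
\mt{path}_1(C,X,Y)\IF \mt{arc}_1(C,X,Y,H),\ \mt{mark}(H). & \\
\mt{path}_j(C,X,Y)\IF \mt{arc}_j(C,X,Y,H),\ \NOT\mt{cyclic}_{j-1}(H). & (j=2,3)\\
\mt{path}_j(C,X,Z)\IF \mt{path}_j(C,X,Y),\ \mt{path}_j(C,Y,Z). & (j=1,2,3)\\
\mt{cyclic}_j(C)\IF \mt{path}_j(C,X,X). & (j=1,2,3)\\
\mt{goal}\IF \mt{cyclic}_3(C). &
\end{array}
\]
It has three strata.
Let $D^\circ$ be the function-free, range-restricted theory obtained from it by Theorem~\ref{thm:converse}.

\begin{theorem}\label{thm:lower}
Let $Q$ be a stratified \Datalog{} program such that, for every unordered database $I$, $\mt{goal}\in Q(I)$ iff $D^\circ+I\vdash+\pl\,\mi{goal}$.
Then every stratification of $Q$ has at least three recursive strata.
The same holds with $\pl^*$ in place of $\pl$.
\end{theorem}

For the rest of this subsection, suppose that $Q$ has $h$ strata, all flat except at most two.
Put $\mu=2kh$.
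We construct databases that $P^\circ$ distinguishes and $Q$ does not.

\paragraph{Two graphs.}
A partial injection between directed graphs is \emph{$m$-elementary} if its domain, listed as a tuple, and the image of that tuple satisfy the same first-order formulas of quantifier rank at most $m$.
In particular, it preserves edges and non-edges.
We use three standard facts about finite graphs \citep[see][Chapters 3 and 4]{Libkin}.
\begin{itemize}
\item
An $(m+1)$-elementary injection can be extended to any given vertex so that it is $m$-elementary.
\item
The union of $m$-elementary injections between corresponding summands of two disjoint unions is $m$-elementary.
\item
For each $m$ there is a $d$ such that, if some bijection between two graphs preserves the isomorphism type of the radius-$d$ neighbourhood of each vertex, then the empty injection between them is $m$-elementary.
This is Hanf locality \citep{FSV95}.
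\end{itemize}

Take $d$ for $m=\mu$, and let $\ell=2d+2$.
Let $A$ be a directed path on $2\ell$ vertices.
Let $B$ be the disjoint union of a directed path and a directed cycle, each on $\ell$ vertices.
In both graphs the $2d$ vertices at distance less than $d$ from an end of the path have the same list of neighbourhoods, and every other vertex has as its neighbourhood a path on $2d+1$ vertices centred at it.
So the empty injection from $A$ to $B$ is $\mu$-elementary.

Let $G^-$ consist of $2k+1$ copies of $A$ and $2k$ isolated vertices.
Let $G^+$ be obtained by replacing one copy of $A$ by $B$, keeping the same vertex set $V$.
Only $G^+$ has a cycle.

A \emph{local map} is a partial injection from $G^\alpha$ to $G^\beta$, where $\alpha,\beta\in\{+,-\}$, defined on at most $2k$ vertices.
We call it
\begin{itemize}
\item \emph{rigid} if $\alpha=\beta$ and it is the identity on its domain;
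\item \emph{upward} if it is rigid, or if $(\alpha,\beta)=(-,+)$ and it is a restriction of an isomorphism from a union of weakly connected components of $G^-$ onto a union of such components of $G^+$;
\item \emph{sparse} if it sends non-edges to non-edges.
\end{itemize}
These properties, and that of being $m$-elementary, are closed under restriction.

\begin{lemma}\label{lem:local}
\begin{enumerate}
\item Upward local maps are $\mu$-elementary, and so are all empty local maps.
\item A rigid, upward or sparse local map can be extended to any larger domain of at most $2k$ vertices, keeping that property.
\end{enumerate}
\end{lemma}
\begin{proof}
1. The rigid case is immediate.
For an upward map from $G^-$ to $G^+$, remove the components that meet its domain, and remove their isomorphic images.
At most $2k$ copies of $A$ are removed on each side, and neither component of $B$ is removed.
What remains is $A$ together with some graph on one side, and $B$ together with the same graph on the other.
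The fact about disjoint unions now applies.
Every empty local map is upward or the inverse of an upward map.

2. Add one vertex at a time, so that fewer than $2k$ vertices are mapped before each step.
A rigid map is extended by the identity.
For an upward map from $G^-$ to $G^+$, use the existing isomorphism if the component of the new vertex already meets the domain.
Otherwise send that component to an unused isomorphic component.
One exists because $G^+$ has $2k$ copies of $A$ and $2k$ isolated vertices.
For a sparse map, send the new vertex to an unused isolated vertex.
\end{proof}

\paragraph{Two databases.}
For $0\leq j\leq3$, a \emph{cell of level $j$} is a sequence of $3-j$ pairs from $V\times V$.
The empty sequence is the \emph{root}.
A cell $c$ of level $j\geq1$ has a \emph{point} $\langle c,v\rangle$ for each $v\in V$, and a \emph{child} $c\cdot(u,v)$ for each $u,v\in V$.
The elements are the cells and the points.
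Both databases contain
\[
\mt{arc}_j\bigl(c,\ \langle c,u\rangle,\ \langle c,v\rangle,\ c\cdot(u,v)\bigr)
\]
for every cell $c$ of level $j\geq1$ and all $u,v\in V$.

To complete $J^\sigma$, give the root the sign $\sigma$.
If $c$ has sign $\alpha$, give $c\cdot(u,v)$ the sign $-$ when $(u,v)$ is an edge of $G^\alpha$, and the sign $+$ otherwise.
Add $\mt{mark}(c)$ for each cell $c$ of level $0$ and sign $-$.
The other signs are not recorded in the database.

By induction on $j\geq1$, for a cell $c$ of level $j$ and sign $\alpha$, the relation $\mt{path}_j(c,\cdot,\cdot)$ is the transitive closure of a copy of $G^\alpha$.
So $\mt{cyclic}_j(c)$ holds iff $\alpha=+$.
Thus $P^\circ$ derives $\mt{goal}$ from $J^+$ but not from $J^-$.

\paragraph{The families.}
Any choice of permutations $\pi_c$ of $V$, one for each cell $c$ of positive level, defines a permutation $\pi$ of the elements.
It fixes the root and satisfies
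\[
\pi\langle c,v\rangle=\langle\pi c,\pi_c v\rangle,\qquad
\pi(c\cdot(u,v))=\pi c\cdot(\pi_c u,\pi_c v).
\]
We consider only maps $f$ that are restrictions of such permutations.
They preserve levels and respect each $\mt{arc}_j$.

The \emph{hull} of a set $W$ of elements is the least set that contains $W$ and the root, contains $c$ whenever it contains a point of $c$, and contains $\langle c,u\rangle$ and $\langle c,v\rangle$ whenever it contains $c\cdot(u,v)$.
If $|W|\leq k$, the hull has at most $2k$ points of any one cell.

A map $f$ with domain $W$ determines $\pi$ on the hull of $W$.
For each cell $c$ of positive level in the hull, it therefore determines the restriction $f_c$ of $\pi_c$ to the vertices $v$ with $\langle c,v\rangle$ in the hull.
We regard $f_c$ as a local map from $G^\alpha$ to $G^\beta$, where $\alpha$ is the sign of $c$ in the source and $\beta$ is the sign of $\pi c$ in the target.
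Conversely, any choice of injections $f_c$ on these sets of vertices defines a map with domain $W$.

Define two kinds of families by conditions on the $f_c$.
\begin{itemize}
\item
For $0\leq j\leq2$ and $0\leq m\leq\mu$, the family $\E(j,m)$ requires $f_c$ to be rigid at levels $1,\ldots,j$ and $m$-elementary at level $j+1$.
\item
For $0\leq j\leq1$, the family $\U(j)$ requires $f_c$ to be rigid at levels $1,\ldots,j$, upward at level $j+1$, and sparse at level $j+2$.
\end{itemize}
There is no condition at higher levels.
The family $\E(j,m)$ is closed under inverses and shrinks as $m$ grows.
By the definitions and Lemma~\ref{lem:local},
\begin{equation}\label{eq:incl}
\E(j+1,0)\subseteq\U(j)\subseteq\E(j,\mu)\qquad(j=0,1).
\end{equation}

\begin{lemma}\label{lem:extend}
If $m+2k\leq\mu$ then $\E(j,m+2k)$ extends into $\E(j,m)$.
Each $\U(j)$ extends into itself.
\end{lemma}
\begin{proof}
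Process the cells of positive level in the enlarged hull from the root downwards.
At a cell of the old hull we extend the given local map.
At a new cell, whose image has been fixed by its parent, we extend the empty local map.

Consider $\E(j,m+2k)$.
Above level $j+1$ any injective extension will do.
At level $j+1$ the starting map is $(m+2k)$-elementary, by assumption for an old cell and by Lemma~\ref{lem:local} for a new one.
At most $2k$ vertices are added, so there is an $m$-elementary extension.
At a level at most $j$, the local map of the parent preserves edges and non-edges.
The cell and its image therefore have the same sign, and we extend by the identity.

Now consider $\U(j)$.
Above level $j+2$ any injective extension will do.
At the other levels, by Lemma~\ref{lem:local}, it suffices to check that the empty map at a new cell has the required property.
At level $j+2$ it is sparse.
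At level $j+1$ the local map of the parent is sparse, so a cell of sign $+$ has an image of sign $+$, and the empty map is upward.
At a level at most $j$ the local map of the parent is upward, and so preserves edges and non-edges.
The two signs are then equal, and the empty map is rigid.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that $Q$ has at most two recursive strata.
After splitting the others into flat strata, we are in the situation above.
We prove the following by induction on $i\leq h$.
\begin{quote}
If exactly $j$ of $Q_1,\ldots,Q_i$ are not flat, then the maps in $\E(j,2ki)$ respect the input predicates and the predicates of $Q_1,\ldots,Q_i$.
\end{quote}
For $i=0$ only $\mt{mark}$ needs checking.
The local maps at level $1$ are $0$-elementary, so the signs of cells of level $0$ are preserved.

Assume the claim for $i<h$, and suppose first that $Q_{i+1}$ is flat.
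The family $\E(j,2k(i+1))$ is contained in $\E(j,2ki)$ and, by Lemma~\ref{lem:extend}, extends into it.
By Lemma~\ref{lem:transfer} its maps preserve the predicates of $Q_{i+1}$.
As it is closed under inverses, they respect these predicates.

Suppose instead that $Q_{i+1}$ is not flat, so that $j\leq1$.
By \eqref{eq:incl}, $\U(j)\subseteq\E(j,2ki)$, so the maps in $\U(j)$ respect all lower predicates.
By Lemmas~\ref{lem:extend} and~\ref{lem:transfer} they preserve the predicates of $Q_{i+1}$.
By \eqref{eq:incl} again, $\E(j+1,2k(i+1))$ is contained in $\U(j)$.
It is closed under inverses, and the claim follows for $i+1$.

At $i=h$ we have $j\leq2$.
The hull of the empty set contains only the root, which has level $3$, and the empty local map from $G^+$ to $G^-$ is $\mu$-elementary.
So the empty map from $J^+$ to $J^-$ belongs to $\E(j,\mu)$, and it respects $\mt{goal}$.
Hence $Q$ gives the same answer on $J^+$ and $J^-$.
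But $P^\circ$ does not, and so by Theorem~\ref{thm:converse} neither does $D^\circ$, in either logic.
\end{proof}

The absence of an order is essential.
Given a successor relation with its endpoints, a single stratum with negated inputs expresses every polynomial-time query \citep[see][]{AHV}.

\subsection{Hierarchical Theories, Interpreters, and $\DL(\partial)$}

Three further limits follow from the game-tree argument of \citet{Kolaitis91}.
We first prove a version that allows several elements at each node.

Let $Q$ have $h$ strata, recursive or not, and let $n>h$.
Take the complete tree of height $n$ in which each internal node has $k+1$ children.
Leaves have level $0$ and the root has level $n$.
Given a sign $\sigma$ for the root, assign the other signs as follows.
All children of a $-$ node are $+$.
The first child of a $+$ node is $-$, and its other children are $+$.
Thus an internal node is $+$ iff it has a $-$ child.

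Let $J^+$ and $J^-$, corresponding to the two root signs, have as elements the pairs $(x,\rho)$ of a node $x$ and a \emph{role} $\rho$, where the finite set of roles available at $x$ depends only on its level.
Automorphisms of the tree act on elements through the first component.
The \emph{hull} of a set of elements now consists of the root, the nodes of those elements, and their ancestors.
Let $\E_j$ be the family of restrictions of tree automorphisms that preserve, from source to target, the sign of each node of level at most $j$ in the hull of the domain.

\begin{lemma}\label{lem:tree}
Suppose that the maps in $\E_0$ respect the input predicates.
Then $Q(J^+)$ and $Q(J^-)$ agree on all propositions, and on all unary atoms whose argument is an element at the root.
\end{lemma}
\begin{proof}
For $j<h$, let $\U_j$ consist of the maps in $\E_j$ that also send each $+$ node of level $j+1$ in the hull to a $+$ node.
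Then $\E_{j+1}\subseteq\U_j\subseteq\E_j$.

We show that $\U_j$ extends into itself, adding nodes to the hull from the top down.
Let $x$ be a new child of a node $c$ whose image is $c'$.
Fewer than $k$ children of $c'$ are in use.
If $x$ is $+$, or its level exceeds $j$, send it to an unused $+$ child of $c'$; there are at least $k$ children of that sign.
Otherwise $x$ is $-$ and has level at most $j$.
Then $c$ is $+$ and has level at most $j+1$, so $c'$ is $+$.
The $-$ child of $c'$ is unused, because signs are preserved at this level and $x$ is the only $-$ child of $c$.
Send $x$ there.
The resulting injection of the hull preserves parents, so it extends to an automorphism.

Suppose that the maps in $\E_j$ respect the inputs and the first $j$ strata.
By Lemma~\ref{lem:transfer}, the maps in $\U_j$ preserve the predicates of $Q_{j+1}$.
Since $\E_{j+1}$ is closed under inverses, its maps respect them.
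By induction, the maps in $\E_h$ respect all predicates.
As $n>h$, this family contains the empty map and the identity on any one element at the root.
\end{proof}

The \emph{relational representation} of a propositional theory is the database with a constant for each literal over its propositions and for each label, and with the relations
$\mt{fact}$, $\mt{strict}$, $\mt{defeasible}$, $\mt{defeater}$ (unary) and
$\mt{complement}$, $\mt{head}$, $\mt{body}$, $\mt{sup}$ (binary), with their evident meanings.

We also need the logic $\DL(\partial)$ of \citet{TOCL01}, though only for theories with no strict rules, no superiority statements and no negative facts.
For a ground atom $A$ its inference rules then read as follows.
\begin{itemize}
\item
Infer $+\partial A$ if $A$ is a fact, or if some defeasible instance with head $A$ has all its body literals tagged $+\partial$ and every instance with head $\neg A$ has a body literal tagged $-\partial$.
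\item
Infer $-\partial A$ if $A$ is not a fact, and either every defeasible instance with head $A$ has a body literal tagged $-\partial$, or some instance with head $\neg A$ has all its body literals tagged $+\partial$.
\end{itemize}
No literal receives both tags \citep{TOCL10}.

\begin{theorem}\label{thm:limits}
Over unordered databases:
\begin{enumerate}
\item
Some hierarchical, function-free, range-restricted theory defines, in both $\DL(\pl)$ and $\DL(\pl^*)$, a query that no stratified \Datalog{} program with two strata defines.
\item
No stratified \Datalog{} program computes $P_{\pl}$, as a unary relation, from the relational representation of every propositional theory.
This holds even for hierarchical theories with at most one literal in each body.
\item
No stratified \Datalog{} program computes, from input relations $\mi{open}$ and $\mi{move}$, the $+\partial$ consequences for $\mi{lost}$ of the $\DL(\partial)$ theory
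\[
\mi{open}(X)\Rightarrow\mi{lost}(X),\qquad
\mi{move}(X,Y),\ \mi{lost}(Y)\leadsto\neg\mi{lost}(X).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
In each part we give databases $J^\sigma$ on which the required answer reveals the root sign $\sigma$.
Their relations will be the same for both signs and invariant under tree automorphisms, apart from one unary relation that records the signs of the leaves.
Hence the maps in $\E_0$ respect the inputs, and Lemma~\ref{lem:tree} rules out any proposed program $Q$.

1. Take $n=3$, with one element at each node.
Let $\mt{move}_j$ relate the nodes of level $j$ to their children, and let $\mt{mark}$ hold of the $-$ leaves.
The program
\[
\begin{array}{l}
\mt{won}_1(X)\IF\mt{move}_1(X,Y),\ \mt{mark}(Y).\\
\mt{won}_2(X)\IF\mt{move}_2(X,Y),\ \NOT\mt{won}_1(Y).\\
\mt{goal}\IF\mt{move}_3(X,Y),\ \NOT\mt{won}_2(Y).
\end{array}
\]
derives $\mt{goal}$ iff $\sigma=+$.
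It is safe and hierarchical and has three strata, so Theorem~\ref{thm:converse} supplies the theory.

2. Take an even $n>h$.
Introduce a proposition $p_x$ for each node $x$ of even level, and make it a fact when $x$ is a $-$ leaf.
For each internal node $x$ of even level, each child $y$ of $x$, and each child $z$ of $y$, take
\[
r_x:\ \Rightarrow p_x,\qquad
s_y:\ \leadsto\neg p_x,\qquad
t_z:\ p_z\Rightarrow p_x,\qquad
t_z>s_y.
\]
Let $J^\sigma$ be the relational representation, with each literal and label placed at the node in its subscript.
Only $\mt{fact}$ depends on signs.
By Lemma~\ref{lem:labels}, for internal $x$ we have $p_x\in P_{\pl}$ iff every child of $x$ has a child $z$ with $p_z\in P_{\pl}$.
By induction on the level, $p_x\in P_{\pl}$ iff $x$ is $-$.

3. Take $n>h$, with one element at each node.
Let $\mi{move}$ be the child relation, and let $\mi{open}$ hold of all nodes except the $+$ leaves.
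Input atoms are tagged $+\partial$ when present and $-\partial$ when absent.
We show by induction on the level that $\mi{lost}(x)$ is tagged $+\partial$ if $x$ is $-$, and $-\partial$ if $x$ is $+$.
If $x$ is $-$, it is open and all its children are $+$, so the first rule applies and every instance of the defeater has a body literal tagged $-\partial$.
If $x$ is a $+$ leaf, it is not open.
If $x$ is an internal $+$ node, its $-$ child gives an instance of the defeater whose body is tagged $+\partial$.
Thus $+\partial\,\mi{lost}$ holds at the root iff $\sigma=-$.
\end{proof}

Part 2 shows that the enumeration of labels in $c14$ is work that must be done outside a stratified program: one \Datalog{} metaprogram cannot do it for all theories from this representation.
Part 3 is Kolaitis's game query written as a defeasible theory.
It shows that Theorem~\ref{thm:correct} has no analogue for $\DL(\partial)$, with any number of strata.

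\section{Executing Compiled Theories}\label{sec:exec}

Let $D$ be function-free and range-restricted.
Any engine that implements safe stratified \Datalog{} computes the exact consequences of $D$ by running $C_D$.
If $D$ is hierarchical then $C_D$ has no recursion, and relational algebra suffices.

The program does not materialize complements.
Whenever an atom with suffix $q$ and data arguments $\vec a$ is derived, other than a $\mt{label}$ atom, one of $q(\vec a)$ and $\non q(\vec a)$ is a fact or the head of an instance whose body lies in $P_\lambda$.
This follows from the clauses and the inclusion $P_{\pl}\subseteq P_\lambda$.
There is a cost, however: $\mt{answered\_q}$ may hold a tuple for each pair of a candidate and an opposing label.
We have not measured its effect in practice.

When all predicates of $D$ have arity $0$, the only variables are $S$ and $T$.
In $c11$ and $c12$ it suffices to take one instance for each rule, and in $c13$ one instance for each superiority statement.
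This gives a variable-free stratified program of linear size, in agreement with the linear-time bound of \citet{sdl} for propositional theories.

\section{Conclusions}

Every $\DL(\pl)$ theory can be compiled, in linear size, to a stratified program with three strata.
For function-free, range-restricted theories this is an exact description of the queries that the logic expresses.
Team defeat, defeaters and superiority add neither queries nor more than a constant factor of succinctness.
On unordered data the three closures in the definition of the logic cannot, in general, be replaced by two recursive strata.

Two features of the logic are responsible for the compilation.
Opposing rules are tested against a closure that has already been computed, and priorities are attached to finitely many labels known in advance.
Theorem~\ref{thm:limits} shows that stratification can be lost when either feature is given up.

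\begin{thebibliography}{99}

\bibitem[Abiteboul et~al.(1995)]{AHV}
Abiteboul, S., Hull, R., and Vianu, V. 1995.
\emph{Foundations of Databases}. Addison-Wesley.

\bibitem[Antoniou et~al.(2001)]{TOCL01}
Antoniou, G., Billington, D., Governatori, G., and Maher, M.~J. 2001.
Representation results for defeasible logic.
\emph{ACM Trans. Comput. Log.} 2, 2, 255--287.

\bibitem[Antoniou et~al.(2006)]{TPLP06}
Antoniou, G., Billington, D., Governatori, G., and Maher, M.~J. 2006.
Embedding defeasible logic into logic programming.
\emph{Theory Pract. Log. Program.} 6, 6, 703--735.

\bibitem[Apt et~al.(1988)]{ABW}
Apt, K.~R., Blair, H.~A., and Walker, A. 1988.
Towards a theory of declarative knowledge.
In \emph{Foundations of Deductive Databases and Logic Programming}. Morgan Kaufmann, 89--148.

\bibitem[Billington et~al.(2010)]{TOCL10}
Billington, D., Antoniou, G., Governatori, G., and Maher, M.~J. 2010.
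An inclusion theorem for defeasible logics.
\emph{ACM Trans. Comput. Log.} 12, 1, article 6.

\bibitem[Dahlhaus(1987)]{Dahlhaus87}
Dahlhaus, E. 1987.
Skolem normal forms concerning the least fixpoint.
In \emph{Computation Theory and Logic}. LNCS 270. Springer, 101--106.

\bibitem[Fagin et~al.(1995)]{FSV95}
Fagin, R., Stockmeyer, L.~J., and Vardi, M.~Y. 1995.
On monadic NP vs.\ monadic co-NP.
\emph{Inf. Comput.} 120, 1, 78--92.

\bibitem[Gr\"adel and McColm(1996)]{GM96}
Gr\"adel, E. and McColm, G.~L. 1996.
Hierarchies in transitive closure logic, stratified Datalog and infinitary logic.
\emph{Ann. Pure Appl. Logic} 77, 2, 169--199.

\bibitem[Kolaitis(1991)]{Kolaitis91}
Kolaitis, P.~G. 1991.
The expressive power of stratified logic programs.
\emph{Inf. Comput.} 90, 1, 50--66.

\bibitem[Kolaitis and Vardi(1995)]{KV95}
Kolaitis, P.~G. and Vardi, M.~Y. 1995.
On the expressive power of Datalog: Tools and a case study.
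\emph{J. Comput. Syst. Sci.} 51, 1, 110--134.

\bibitem[Libkin(2004)]{Libkin}
Libkin, L. 2004.
\emph{Elements of Finite Model Theory}. Springer.

\bibitem[Maher(2012)]{Maher12}
Maher, M.~J. 2012.
Relative expressiveness of defeasible logics.
\emph{Theory Pract. Log. Program.} 12, 4--5, 793--810. arXiv:1210.1785.

\bibitem[Maher(2021)]{Maher21}
Maher, M.~J. 2021.
Defeasible reasoning via Datalog$^\neg$.
arXiv preprint, June 2021. Our comparisons are with this version.

\bibitem[Maher and Governatori(1999)]{MG99}
Maher, M.~J. and Governatori, G. 1999.
A semantic decomposition of defeasible logics.
In \emph{AAAI/IAAI}. AAAI Press, 299--305.

\bibitem[Maher et~al.(2020)]{sdl}
Maher, M.~J., Tachmazidis, I., Antoniou, G., Wade, S., and Cheng, L. 2020.
Rethinking defeasible reasoning: A scalable approach.
\emph{Theory Pract. Log. Program.} 20, 4, 552--586. arXiv:2001.00406.

\bibitem[Maier(2013)]{Maier13}
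Maier, F. 2013.
Interdefinability of defeasible logic and logic programming under the well-founded semantics.
\emph{Theory Pract. Log. Program.} 13, 1, 107--142. arXiv:1106.1957.

\bibitem[Van~Gelder et~al.(1991)]{WF91}
Van~Gelder, A., Ross, K.~A., and Schlipf, J.~S. 1991.
The well-founded semantics for general logic programs.
\emph{J. ACM} 38, 3, 620--650.

\end{thebibliography}

\end{document}
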